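# A Short Regret Proof for Exponential Family Reinforcement Learning via Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret guarantee for SMRL, the score matching algorithm of Li et al. for episodic reinforcement learning with exponential family transitions. Reflecting the optimistic parameter through the true one lets us bound the regret of a whole episode with one application of Cauchy–Schwarz. The only probabilistic theorem we import is Ville's inequality. The proof also improves the rate from $\tilde O(d\sqrt{H^3T})$ to $\tilde O(d\sqrt{HT})$, for $d$ parameters, horizon $H$ and $T$ interactions. The published statement needs three corrections, and we justify each with a counterexample.

## 1 Introduction

Exponential family transitions, introduced by Chowdhury et al. [2], are a nonlinear model for reinforcement learning (RL) in which regret can be bounded by the number of parameters. Li et al. [11] showed that these parameters can be fitted by score matching, which avoids the partition function. Their algorithm, SMRL, plans optimistically over an ellipsoid around the estimate, and their main theorem bounds its regret by $\tilde O(d\sqrt{H^3T})$.

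Their analysis treats one transition at a time. It unrolls the Bellman equation, converts each value error to total variation, then to KL divergence, then to parameter error, and sums the results with an elliptical potential lemma. This suggests a question:

> *Can the exponential form of the model be used to handle an entire episode at once?*

It can. Let $W_0$ be the true parameter and $W$ the optimistic one, and consider also the reflected parameter $2W_0-W$. When the trajectory likelihood ratios of $W$ and $2W_0-W$ are multiplied, the noise terms cancel. What remains is controlled by the squared parameter error along the trajectory, and hence by the growth of the design determinant.

The contributions are these:

- We prove the concentration of the estimator with one Gaussian integral of its loss (Theorem 1).
- We prove the regret guarantee from one reflection lemma and one supermartingale. The resulting rate, $\tilde O(d\sqrt{HT})$, is smaller than that of [11] by a factor $H$ (Theorem 2).

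Read literally, the theorem of [11] is false, and we prove it with three corrections. The bound on the fluctuations of $\psi$ must be taken in the form that the original proof uses. The confidence radius must not be too small when $\alpha_1$ is large. An additive term, present at the end of the original proof, must be kept when the information gain is tiny. Section 5.2 makes these points precise and recovers the published inequality. Earlier work is discussed in Appendix A.

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and identify a matrix $W$ with its vectorization $w$. A random vector $Y$ is *$B$-subgaussian* if $\mathbb E e^{\langle u,Y-\mathbb EY\rangle}\le e^{B\|u\|^2/2}$ for all $u$. We fix $\delta\in(0,1)$ and put $L:=\log(2/\delta)$. *Ville's inequality* [15] says that a nonnegative supermartingale started at $1$ stays below $e^L$ at all times with probability at least $1-\delta/2$.

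## 2 Problem statement

An agent interacts for $K$ episodes with an MDP that has states $\mathcal S\subseteq\mathbb R^{d_s}$, actions $\mathcal A$, horizon $H$ and known rewards in $[0,1]$. In episode $k$ an adversary selects the initial state $s_1^k$. The agent then selects a policy $\pi^k$ and observes $H$ transitions. Put $T:=KH$.

### 2.1 Exponential family transitions

**Definition 1** ([2, 11]). Given known maps $\psi:\mathcal S\to\mathbb R^{d_\psi}$, $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ and $q:\mathcal S\to(0,\infty)$, a matrix $W\in\mathbb R^{d_\psi\times d_\phi}$ specifies the transition density
$$\mathbb P_W(s'\mid s,a)\ \propto\ q(s')\exp\langle\psi(s'),W\phi(s,a)\rangle .$$

Let $d:=d_\psi d_\phi$. The true parameter $W_0$ satisfies $\|W_0\|_F\le B_\star$ for a known $B_\star$. Write $V^\pi_W(s)$ for the expected total reward of $\pi$ from the initial state $s$ under $\mathbb P_W$, and $\pi^\star$ for an optimal policy under $W_0$. The regret is
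$$\mathcal R(K):=\sum_{k=1}^K g_k,\qquad g_k:=V_{W_0}^{\pi^\star}(s_1^k)-V_{W_0}^{\pi^k}(s_1^k)\in[0,H].$$

## 3 Model estimation via score matching

### 3.1 Background on score matching

The usual regularity conditions [11, 14] serve only to justify an integration by parts.

**Assumption 1** (Regularity). The set $\mathcal S$ is open. In each coordinate, $q$ is once and $\psi$ is twice continuously differentiable. For every $i$ and every density $p=\mathbb P_{W_0}(\cdot\mid s,a)$, the function $p\,\partial_i\psi$ tends to zero at the boundary of $\mathcal S$, including at infinity. The functions $\|\partial_i\psi\|^2$, $\partial_i^2\psi$ and $(\partial_i\log q)\,\partial_i\psi$ are integrable under $p$.

Define
$$C(s'):=\sum_i\partial_i\psi\,\partial_i\psi^\top,\qquad \xi(s'):=\sum_i\big((\partial_i\log q)\,\partial_i\psi+\partial_i^2\psi\big).$$
A subscript $t$ denotes evaluation at the $t$-th observed transition. The score matching loss [6] of a transition is $\sum_i\big[\tfrac12(\partial_i\log\mathbb P_W)^2+\partial_i^2\log\mathbb P_W\big]$. Expanding it and discarding terms free of $W$ leaves
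$$\ell_t(w):=\tfrac12\|W\phi_t\|_{C_t}^2+\langle W\phi_t,\xi_t\rangle .$$

Set $\lambda:=1/B_\star^2$. The estimator $\hat w_k$ for episode $k$ minimizes the quadratic
$$F_k(w):=\tfrac\lambda2\|w\|^2+\sum_{t\le(k-1)H}\ell_t(w).$$
Its Hessian $A_k$, written $\hat V_k+\lambda I$ in [11], satisfies
$$\|w\|_{A_k}^2=\lambda\|w\|^2+\sum_{t\le (k-1)H}\|W\phi_t\|_{C_t}^2. \tag{1}$$
The *information gain* is $\gamma_k:=\log\det(A_k/\lambda)$. It is nondecreasing, and $\gamma_1=0$.

### 3.2 Concentration guarantee

**Assumption 2** (Scaling). For every $(s,a)$, with $s'\sim\mathbb P_{W_0}(\cdot\mid s,a)$:

- **(A)** $\xi(s')$ is $B_\psi$-subgaussian.
- **(B)** $C(s')W_0\phi(s,a)$ is $B_c$-subgaussian.
- **(C)** $\alpha_1I\preceq C\preceq\alpha_2I$ on $\mathcal S$, where $\alpha_1>0$.
- **(D)** $\psi(s')$ is $\kappa$-subgaussian.

Conditions (A)–(C) are those of [11]. Condition (D) is what their KL divergence lemma asserts at $W_0$ (see Section 5.2). It also ensures that every $\mathbb P_W$ can be normalized.

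Put $\sigma^2:=(\sqrt{B_\psi}+\sqrt{B_c})^2$, and fix any positive $\nu\ge\sigma^2/\alpha_1$.

**Theorem 1.** *Under Assumptions 1 and 2(A)–(C), with probability at least $1-\delta/2$,*
$$\|\hat w_k-w_0\|_{A_k}^2\le\lambda\|w_0\|^2+\nu(\gamma_k+2L)\qquad\text{for all }k\ge1 .$$

The proof is in Appendix B.

## 4 Algorithm and main result

### 4.1 Algorithm specification

SMRL starts from $\mathcal W_1:=\mathbb R^{d_\psi\times d_\phi}$. For $k\ge2$ it uses the confidence set
$$\mathcal W_k:=\{W:\|w-\hat w_k\|_{A_k}\le\beta_k\},\qquad \beta_k:=1+\sqrt{\nu(\gamma_k+2L)} .$$
In episode $k$ it obtains from a planning oracle a pair $(\pi^k,\tilde W_k)$ that maximizes $V_W^\pi(s_1^k)$ over all policies $\pi$ and all $W\in\mathcal W_k$. It then runs $\pi^k$.

The radius in [11] is exactly the case
$$\nu=\nu_0:=(B_\psi+B_c)/\alpha_1^2 .$$
This choice satisfies $\nu_0\ge\sigma^2/\alpha_1$ when $\alpha_1\le\frac12$, and also when $\alpha_1\le1$ and $B_c=0$. No MDP is excluded by this, since (C) remains true when $\alpha_1$ is decreased.

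### 4.2 Regret guarantee

**Theorem 2** (SMRL regret). *Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, for all $K\ge1$ and with $\gamma:=\gamma_{K+1}$,*
$$\mathcal R(K)\le 7\sqrt{\gamma\Big(\frac{\kappa\nu}{\alpha_1}(\gamma+L)+\frac{\kappa}{\alpha_1}+1\Big)}\cdot\sqrt{HT}+\sqrt{5HTL}. \tag{2}$$
*If $\|\phi\|\le B_\phi$, then $\gamma\le d\log(1+\alpha_2B_\phi^2B_\star^2T/d_\phi)$, and so $\mathcal R(K)=\tilde O(d\sqrt{HT})$. Here $\tilde O$ hides logarithms and polynomial factors in $\kappa,\nu,\alpha_1^{-1}$.*

The proof is in Appendix C. Inequality (2) does not require bounded features.

## 5 Reflection vs step-by-step simulation

### 5.1 Comparison of the proofs

The proof in [11] is the only earlier proof of this guarantee that we know. The table shows what replaces each of its parts.

| Task | Li et al. [11] | This paper |
|---|---|---|
| Confidence set | Closed-form estimator, bias–noise split, change of norm, self-normalized inequality proved by a Gaussian integral | The Gaussian integral, applied directly to the loss |
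| Value error | Bellman recursion, total variation lemma, Pinsker's inequality, KL lemma | Reflection and Cauchy–Schwarz |
| Sum over episodes | Azuma–Hoeffding inequality, truncated matrix potential lemma | One supermartingale of determinant ratios |

In particular, the new proof uses no value functions at intermediate steps, and it never separates a martingale remainder from the regret.

### 5.2 Comparison with the published statement

The main theorem of [11] asserts, for $\nu=\nu_0$ and an absolute constant $c_0$, that with probability at least $1-\delta$,
$$\mathcal R(K)\le c_0\sqrt{\gamma\Big(\frac{\kappa(B_\psi+B_c)}{\alpha_1^3}\big(\gamma+\log\tfrac1\delta\big)+\frac\kappa{\alpha_1}+H\Big)}\cdot\sqrt{H^2T}. \tag{3}$$

**Corollary 3.** *Suppose $\nu=\nu_0\ge\sigma^2/\alpha_1$. On the event of Theorem 2, inequality (3) holds with $c_0=13$ whenever $\gamma\ge1/H$.*

This differs from the printed statement in three ways. Appendix D proves the corollary and shows that none of the three changes can simply be dropped.

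1. **Condition (D).** The printed assumption is $\operatorname{Cov}(\psi(s'))\preceq\kappa I$ under $W_0$ alone. The proof in [11] applies this bound at other parameters, as the assumption of [2] permits, to obtain
$$D_{\rm KL}(\mathbb P_{W_0}\|\mathbb P_W)\le\tfrac\kappa2\|u\|^2,\qquad u=(W-W_0)\phi(s,a),$$
for all $W$. The left side equals $\log\mathbb E e^{\langle u,\psi-\mathbb E\psi\rangle}$. This inequality is therefore our (D) at these vectors $u$, which are the only ones used in Theorem 2. A covariance bound for all $W$ implies it by Taylor's theorem.

2. **The radius.** The change of norm in [11] has a factor $\alpha_1^{-1}$ where $\alpha_1^{-1/2}$ is needed, so $\nu_0$ is too small for large $\alpha_1$. Also, the subgaussian parameters of dependent vectors combine to $\sigma^2$ rather than to $B_\psi+B_c$. The condition $\nu\ge\sigma^2/\alpha_1$ corrects both points.

3. **Small information gain.** The proof in [11] ends with an additive term $2H\sqrt{2TL}$, which the statement omits. The additive term in (2) is smaller, so (2) implies the bound at the end of that proof for every value of $\gamma$.

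## 6 Conclusion

The parameter space of the model is closed under reflection through the truth, and this reduces the analysis of an episode to a second-moment computation. Two directions remain.

- *Heavier tails.* If $\psi$ is only subexponential, the reflected parameter need not define a model, and a local version of the argument would be required.
- *Degenerate curvature.* Like [11], we need $\alpha_1>0$, which excludes kernel exponential families.

## A Related work

**Regret bounds.** The model is due to Chowdhury et al. [2], and the algorithm to Li et al. [11]. Ouhamma et al. [13] obtain $\tilde O(d^{3/2}\sqrt{H^2T})$ for a randomized algorithm with unknown rewards, again by bounding a divergence at each step. Wang et al. [16] show that optimistic maximum likelihood has no polynomial dependence on $H$ beyond the range of the return, using variance and eluder dimension arguments. Theorem 2 has this same dependence on $H$, for SMRL.

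**Change of measure.** The closest precedent for Lemma 4 below is the simulation lemma of Kakade et al. [8] for Gaussian dynamics. It combines one-step $\chi^2$ bounds with a stopping time and carries an extra factor $\sqrt H$. General comparisons of trajectory laws are available through the Hellinger process [7] and through Hellinger subadditivity ([5, Lemma A.13], [4, Lemma D.2]). The reflected parameter is familiar from the formula for the $\chi^2$ divergence within an exponential family [12]. Our contribution is to apply reflection to adaptively generated trajectories, where it makes both stopping times and subadditivity unnecessary.

**Martingale arguments.** Theorem 1 uses the method of mixtures ([1], [10, Ch. 20]). Mixing the loss rather than the noise follows the treatment of least squares in [3, 9]. The comparison of two quadratic forms by their determinant ratio is Lemma 12 of [1]. Exponential supermartingales like the one in Appendix C.2 are standard; see [5, Lemma A.4]. Each of these steps is proved below.

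## B Score matching details

**Proof of Theorem 1.** Fix $(s,a)$, and let $p=\mathbb P_{W_0}(\cdot\mid s,a)$ and $\Delta:=\xi+CW_0\phi(s,a)$. The product rule gives
$$p\,\Delta=\sum_i\partial_i(p\,\partial_i\psi). \tag{4}$$
By Assumption 1, the $i$-th summand is integrable and integrates to zero along almost every line in direction $i$. Hence $\mathbb E\Delta=0$. By (A), (B) and Hölder's inequality, $\Delta$ is $\sigma^2$-subgaussian.

Fix $w$ and put $u=(W-W_0)\phi_t$. By (C),
$$\ell_t(w)-\ell_t(w_0)=\langle u,\Delta_t\rangle+\tfrac12\|u\|_{C_t}^2\ \ge\ \langle u,\Delta_t\rangle+\tfrac{\alpha_1}2\|u\|^2 .$$
Conditionally on the past and on $(s_t,a_t)$, the choice $\nu\ge\sigma^2/\alpha_1$ gives
$$\mathbb E\,e^{(\ell_t(w_0)-\ell_t(w))/\nu}\le\exp\Big(\frac{\sigma^2\|u\|^2}{2\nu^2}-\frac{\alpha_1\|u\|^2}{2\nu}\Big)\le1 .$$
Let $\mu:=\mathcal N(0,\frac\nu\lambda I)$. By Tonelli's theorem,
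$$M_n:=\int\exp\Big(\frac1\nu\sum_{t\le n}\big(\ell_t(w_0)-\ell_t(w)\big)\Big)\,\mu(dw)$$
is a nonnegative supermartingale with $M_0=1$.

Since $F_k(w)=F_k(\hat w_k)+\frac12\|w-\hat w_k\|_{A_k}^2$, the integral at $n=(k-1)H$ is Gaussian:
$$M_n=e^{-\lambda\|w_0\|^2/(2\nu)}\Big(\frac{\lambda}{2\pi\nu}\Big)^{d/2}\int e^{(F_k(w_0)-F_k(w))/\nu}\,dw
=\exp\Big(\frac{\|w_0-\hat w_k\|_{A_k}^2-\lambda\|w_0\|^2}{2\nu}-\frac{\gamma_k}2\Big).$$
By Ville's inequality, with probability at least $1-\delta/2$ the last exponent is at most $L$ for every $k$. ∎

## C Regret guarantee proof

### C.1 Preliminary lemma

**Lemma 4** (Reflection). *Assume (D). Fix a parameter $W$, a policy $\pi$ and an initial state $s_1$. Let $\mathbb E$ denote expectation over an episode of $\pi$ in the true model, and put*
$$u_h:=(W-W_0)\phi(s_h,a_h),\qquad X:=\kappa\sum_{h=1}^H\|u_h\|^2 .$$
*Then*
$$V_W^\pi(s_1)-V_{W_0}^\pi(s_1)\le H\sqrt{3\,\mathbb E\frac X{1+X}} .$$

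**Proof.** Let $\Lambda_+$ and $\Lambda_-$ be the likelihood ratios of the trajectory under $W$ and under $2W_0-W$, both relative to $W_0$. They are positive and have mean $1$.

Write $\mathbb E_h$ for expectation over $s_{h+1}$ given $(s_h,a_h)$, and let $\bar\psi_h:=\psi(s_{h+1})-\mathbb E_h\psi(s_{h+1})$. The policy contributes the same factors in all three models, so
$$\Lambda_\pm=\prod_{h=1}^H\frac{e^{\pm\langle u_h,\bar\psi_h\rangle}}{\mathbb E_h\,e^{\pm\langle u_h,\bar\psi_h\rangle}} .$$
In the product $\Lambda_+\Lambda_-$ the numerators cancel, and by (D) each denominator is at most $e^{\kappa\|u_h\|^2/2}$. Thus
$$\Lambda_+\Lambda_-\ge Y^2,\qquad\text{where } Y:=e^{-X/2}\le1 .$$

Let $G\in[0,H]$ be the total reward. Then
$$V_W^\pi(s_1)-V_{W_0}^\pi(s_1)=\mathbb E[G(\Lambda_+-1)]\le\mathbb E[G(\Lambda_+-Y)]\le H\,\mathbb E|\Lambda_+-Y| .$$
By Cauchy–Schwarz and $\mathbb E\Lambda_+=1$,
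$$\big(\mathbb E|\Lambda_+-Y|\big)^2\le\mathbb E\frac{(\Lambda_+-Y)^2}{\Lambda_+}\le\mathbb E[\Lambda_+-2Y+\Lambda_-]=2\,\mathbb E[1-Y].$$
Finally, $2(1-Y)\le\min\{X,2\}\le3X/(1+X)$. ∎

### C.2 Regret proof

**Proof of Theorem 2.** Let $\mathcal F_k$ be the history up to and including the choice of $\pi^k$. Define
$$\rho_k:=\frac{\det A_{k+1}}{\det A_k}\ge1,\qquad b_k:=1+\frac{4\kappa\beta_k^2}{\alpha_1},\qquad \varepsilon_k:=\frac{g_k}H\,\mathbf 1\{k\ge2,\ W_0\in\mathcal W_k\}.$$
Both $b_k$ and $\varepsilon_k$ are $\mathcal F_k$-measurable. We claim that regret forces the determinant to grow:
$$\mathbb E\big[\rho_k^{-b_k}\mid\mathcal F_k\big]\le1-\varepsilon_k^2/3 . \tag{5}$$

This is clear if $\varepsilon_k=0$. Otherwise $W_0$ and $\tilde W_k$ both lie in the ellipsoid $\mathcal W_k$, so $\|\tilde w_k-w_0\|_{A_k}\le2\beta_k$. The eigenvalues of $A_k^{-1/2}A_{k+1}A_k^{-1/2}$ are at least $1$ and have product $\rho_k$, so $A_{k+1}\preceq\rho_kA_k$. Take $W=\tilde W_k$ and $\pi=\pi^k$ in Lemma 4. By (C), equation (1) and Bernoulli's inequality,
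$$1+X\le1+\frac\kappa{\alpha_1}\|\tilde w_k-w_0\|^2_{A_{k+1}-A_k}\le1+b_k(\rho_k-1)\le\rho_k^{b_k}.$$
Optimism gives $g_k\le V^{\pi^k}_{\tilde W_k}(s_1^k)-V^{\pi^k}_{W_0}(s_1^k)$. Lemma 4 therefore yields
$$\varepsilon_k^2/3\le1-\mathbb E\big[(1+X)^{-1}\mid\mathcal F_k\big]\le1-\mathbb E\big[\rho_k^{-b_k}\mid\mathcal F_k\big],$$
which is (5).

By (5) and $1-x\le e^{-x}$, the products $\prod_{k\le K}e^{\varepsilon_k^2/3}\rho_k^{-b_k}$ form a nonnegative supermartingale started at $1$. Since $b_k$ is nondecreasing, Ville's inequality shows that with probability at least $1-\delta/2$, for all $K$,
$$\frac13\sum_{k\le K}\varepsilon_k^2\le L+\sum_{k\le K}b_k\log\rho_k\le L+b_K\gamma .$$

By Theorem 1 and $\lambda\|w_0\|^2\le1$, with probability at least $1-\delta/2$ we have $W_0\in\mathcal W_k$ for all $k$. On both events, $g_k=H\varepsilon_k$ for $k\ge2$, while $g_1\le H$. Hence
$$\mathcal R(K)^2\le K\sum_{k\le K}g_k^2\le HT\,(1+3L+3b_K\gamma).$$
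Substituting $1+3L\le5L$ and $\beta_K^2\le2+4\nu(\gamma+L)$ gives (2).

If $\|\phi\|\le B_\phi$, then (1) and (C) give $\operatorname{tr}A_{K+1}\le\lambda d+\alpha_2d_\psi B_\phi^2T$. The bound on $\gamma$ follows by applying AM–GM to the eigenvalues of $A_{K+1}/\lambda$. ∎

## D Details of comparison to prior work

Nothing in this appendix is used in the proof of Theorem 2.

### D.1 Proof of Corollary 3

We first show that $\chi:=\kappa\nu/\alpha_1$ is at least $1$. Fix $(s,a)$ and a unit vector $u$, and let $f:=\langle u,\psi-\mathbb E\psi\rangle$. Take the inner product of (4) with $u$, multiply by the bounded function $m\tanh(f/m)$, and integrate by parts. This gives
$$\mathbb E\big[\operatorname{sech}^2(f/m)\,\|u\|_C^2\big]=-\mathbb E\big[m\tanh(f/m)\langle u,\Delta\rangle\big]\le\sqrt{\mathbb Ef^2\cdot\mathbb E\langle u,\Delta\rangle^2}\le\sqrt{\kappa\sigma^2}.$$
Letting $m\to\infty$ yields $\alpha_1^2\le\kappa\sigma^2$, so $\chi\ge1$.

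Put $Q:=\chi(\gamma+\log\frac1\delta)+\kappa/\alpha_1+1$. Since $L\le1+\log\frac1\delta$ and $1\le H\gamma$,
$$\chi(\gamma+L)+\kappa/\alpha_1+1\le2HQ,\qquad L\le Q\le H\gamma Q .$$
The right side of (2) is therefore at most $(7\sqrt2+\sqrt5)\sqrt{\gamma Q\,H^2T}$. For $\nu=\nu_0$ this implies (3) with $c_0=13$. ∎

### D.2 Counterexamples to the literal statement

All three examples use the published radius $\nu=\nu_0$. Take $\mathcal S=\mathbb R$, $\mathcal A=\{0,1\}$, $H=2$, initial state $0$, and
$$r(s,a)=\tfrac12\mathbf 1\{s\in J\}+\tfrac1{10}(1-a)$$
for an interval $J\not\ni0$. In each example $q$ is a probability density and $\phi(s,0)=0$, so action $0$ draws the next state from $q$ and leaves the estimator unchanged.

Action $0$ is strictly best at the second step in every model. At the first step, model $W$ strictly prefers action $1$ exactly when $\mathbb P_W(J\mid 0,1)-q(J)>\frac15$. Below, $Z$ is a standard normal variable.

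**1. A covariance bound at $W_0$ alone is not enough.** Let $\phi=a$, $\psi(s)=s$, $W_0=0$, $B_\star=1$, $J=[M-1,M+1]$ and
$$q=(1-M^{-2})\,\mathcal N(0,1)+M^{-2}\mathcal N(M,1).$$
The variance of $q$ is at most $\kappa=2$, and we have $\alpha_1=1$ and $B_c=0$. Writing $s'$ as a component mean plus $Z$ gives $\xi(s')=-\mathbb E[Z\mid s']$, so we may take $B_\psi=1$ by Jensen's inequality.

Theorem 1 does not use (D). With probability at least $1-\delta/2$ it gives $\|\hat w_k\|_{A_k}\le\beta_k-1$ for all $k$. Since $A_k\le1+T$ for $k\le K$, each of these sets $\mathcal W_k$ then contains $w=(1+T)^{-1/2}$.

Tilting $q$ by this $w$ shifts both components by $w$ and multiplies the odds of the second by $e^{wM}$. For fixed $K$, as $M\to\infty$,
$$\mathbb P_w(J\mid0,1)\to\Pr(|Z+w|\le1)>\tfrac25,\qquad q(J)\to0 .$$
So for large $M$, SMRL opens every episode with action $1$, and $\mathcal R(K)=K/10$. The right side of (3) is $O(\sqrt K\log K)$, uniformly in $M$.

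**2. The published radius fails for large $\alpha_1$.** Let $\phi=a$, $\psi(s)=cs$, $q=\mathcal N(0,1)$, $W_0=B_\star=2/c$ and $J=[1,3]$. Then $\alpha_1=B_\psi=\kappa=c^2$, $B_c=0$ and $\nu_0=c^{-2}$. With $\theta=cW$, action $1$ leads to $\mathcal N(\theta,1)$. In the true model it is better than action $0$ by more than $\frac1{10}$.

Fix $\delta<\Pr(Z<-5)$. The first episode opens with action $1$, after which
$$\gamma_2=\log5,\qquad \mathcal W_2=\big\{\,|\theta-\tfrac45s_2^1|\le\sqrt{4/5}\,\beta_2\,\big\}.$$
Choose $c$ large enough that $\beta_2\le2$. With probability greater than $\delta$ we have $s_2^1<-3$, and then $\mathcal W_2$ contains only negative $\theta$. In that case action $1$ is never played again and the confidence set never changes. Thus $\mathcal R(K)\ge(K-1)/10$, while the right side of (3) is $O(\sqrt K)$.

**3. Inequality (3) fails as $\gamma\to0$.** Let $\phi=\eta a$, $\psi(s)=s$, $q=\mathcal N(0,1)$, $W_0=0$, $B_\star=1$, $J=[1,3]$ and $K=1$. Since $2/\eta\in\mathcal W_1$, SMRL opens with action $1$, and $\mathcal R(1)=\frac1{10}$. But $\gamma_2=\log(1+\eta^2)$, so the right side of (3) tends to $0$ with $\eta$.
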